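# Collaborative Recommendation: A Short Proof of the Absolute Accuracy Theorem

Claude

*Autonomous unpublished manuscript*

The absolute accuracy theorem of O'Mahony, Hurley, Kushmerick and Silvestre bounds the probability that a nearest-neighbour recommender stays accurate under attack. We give a short, self-contained proof that needs neither their sparse samples nor their trinomial estimate. The printed statement requires a correction, because it multiplies two lower bounds that can both be negative. With negative bounds read as zero, we prove it with the original constants for every noise rate up to one half, and for all noise rates whenever the bound exceeds a small explicit threshold. A counterexample shows that some such proviso is necessary. If the product is replaced by a minimum, which changes no term with two non-negative factors, the theorem holds for all parameter values.

Categories and Subject Descriptors: H.3.3 [**Information Search and Retrieval**]: Information Filtering

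General Terms: Reliability, Theory

Additional Key Words and Phrases: Biased class noise, nearest neighbours, PAC learning, robustness

## 1. INTRODUCTION

A collaborative recommender predicts a customer's opinion of a product from the opinions of similar customers. Anyone who can register fake customers can therefore influence its predictions. O'Mahony et al. [2004] (hereafter OHKS) model such an attack as label noise. Their main theorem, Theorem 3.1 of their article, is a lower bound on the probability that the $k$-nearest-neighbour rule ($k$-NN) has error below $\epsilon$ despite the noise.

Their proof follows two random point sets. A binomial estimate shows that the correctly labelled examples are dense. A trinomial estimate, applied to grid cells and their borders, shows that the mislabelled examples are sparse. The two are combined by an independence argument and passed to a modified proof of Albert and Aha [1991].

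We show that the positions of the mislabelled examples can be ignored. The sparseness factor in the bound is positive only when the *entire sample* has at most $\lfloor k/2\rfloor$ wrong labels, and so few labels cannot form a majority wherever they lie. What remains is one union bound and a count of votes. Dropping sparseness also frees a quarter of the error budget. We use it to close a gap in the original argument: under biased noise, the correctly labelled examples need not follow the original distribution.

The inequality exactly as printed is false, so what we prove is a corrected statement. It retains the original constants, and we give counterexamples to explain the corrections.

Section 2 fixes the model. Section 3 states the theorem, examines its hypotheses and reviews related work, and Section 4 discusses its meaning. The complete proof is in Appendix A. Appendix B shows why two conventions of the model are needed.

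## 2. RECOMMENDATION UNDER BIASED CLASS NOISE

A customer is a point of $X^d=[0,1]^d$, whose coordinates are ratings of $d$ products. The concept $C\subseteq X^d$, identified with its indicator function, consists of the customers who like a further, target product. Customers are drawn from a distribution $D$. We write $f=D(C)$ and $\mathsf{err}(H,C,D)=\Pr_{x\sim D}[H(x)\ne C(x)]$.

A sample $S$ with $(\beta,\mu)$ *biased class noise* consists of $n\ge k$ independent examples. Each is a point $x\sim D$ together with a label. With probability $1-\beta$ the label is $C(x)$. Otherwise it is an independent bit that equals 1 with probability $\mu$.

An example is *good* if its label equals $C(x)$, and *bad* otherwise. A point of $C$ is mislabelled with probability $\beta(1-\mu)$, and a point outside $C$ with probability $\beta\mu$. The mean of these rates under $D$, and the larger of the two, are
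$$\lambda=\beta(\mu+f-2\mu f),\qquad \theta=\beta\max\{\mu,1-\mu\}.$$

OHKS describe the remaining assumptions informally. We state them in the form in which their argument uses them.

*Distributions.* The class $\mathcal D_B$ consists of the distributions with density at most $B$.

*Concepts.* Distance is Euclidean. Let $W_\alpha$ be the set of points of $X^d$ that lie within distance $\alpha$ of a point of the opposite class. The class $\mathcal C_L$ of concepts with boundary size at most $L$ consists of the measurable $C$ with $\operatorname{vol}(W_\alpha)\le 2\alpha L$ for all $\alpha>0$. This is the volume estimate invoked in the appendix of OHKS, and we need it for only one value of $\alpha$.

*Votes.* A query $x$ counts as correctly classified when at least $\lceil k/2\rceil$ of its $k$ nearest examples carry the label $C(x)$, as in Sections 3.1 and 3.2 of OHKS. For odd $k$ this is ordinary majority voting. For even $k$ it means that a drawn vote is not counted as an error. Ties in distance may be broken arbitrarily.

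## 3. ACCURACY ANALYSIS

### 3.1 Absolute accuracy

Fix $0<\epsilon\le1$ and put
$$h=\lceil k/2\rceil,\qquad j=\lfloor k/2\rfloor,\qquad \alpha=\frac{\epsilon}{4LB},\qquad M=\left\lceil\frac{\sqrt d}{\alpha}\right\rceil^d,\qquad \rho=\frac{\epsilon}{4M}.$$
The sample contains exactly $s$ good examples with probability
$$w(s)=\binom ns(1-\lambda)^s\lambda^{n-s}.$$
Write $p_{i,s}=\max\{i/s,\rho\}$. At the parameter values in their theorem, the denseness and sparseness factors of OHKS are
$$\Upsilon_{\rm den}(s)=1-M\sum_{\substack{0\le i<h\\ i\le s}}\binom si\,p_{i,s}^{\,i}\,(1-p_{i,s})^{s-i},\tag{1}$$
$$\Upsilon_{\rm spa}(b)=1-M\sum_{\substack{r,t\ge0\\ j<r+t\le b}}\binom br\binom{b-r}{t}\,p_{r,b}^{\,r}\left(\frac tb\right)^t\left(1-p_{r,b}-\frac tb\right)^{b-r-t}.\tag{2}$$
Every zeroth power equals 1, so $\Upsilon_{\rm den}(0)=1-M$. The printed theorem asserts that
$$\Pr[\mathsf{err}(k\text{-NN}(S),C,D)<\epsilon]\ \ge\ \sum_{s=0}^n w(s)\,\Upsilon_{\rm den}(s)\,\Upsilon_{\rm spa}(n-s).\tag{3}$$

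The two factors, and the summands of (2), stand for probabilities but can be negative. We read such values as zero. Thus negative summands are omitted from (2),[^1] and with $u_+=\max\{u,0\}$ the bound becomes
$$R=\sum_{s=0}^n w(s)\,\Upsilon_{\rm den}(s)_+\,\Upsilon_{\rm spa}(n-s)_+ .$$

The simplification comes from inspecting (2). If $b\le j$, the sum is empty and the factor is 1. If $b>j$, the single summand $(r,t)=(b,0)$ already equals 1, so the factor is at most 0. Hence $R$ concerns only samples with at most $j$ bad examples. For such a sample, a query far from the boundary is classified correctly as soon as $h$ good examples lie near it. Appendix A turns this observation into a proof of the following theorem.

**THEOREM 3.1 (ABSOLUTE ACCURACY).** *Let $d,k\ge1$, $L,B>0$, $0<\epsilon\le1$ and $\beta,\mu\in[0,1]$. Let $C\in\mathcal C_L$ and $D\in\mathcal D_B$, and let $S$ be a sample of size $n\ge k$ with $(\beta,\mu)$ biased class noise. Then*
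$$\Pr[\mathsf{err}(k\text{-NN}(S),C,D)<\epsilon]\ \ge\ R\tag{4}$$
*whenever at least one of the following holds:*

*(a) $\theta\le1/2$, which includes every attack with $\beta\le1/2$;*

*(b) $\lambda\le\epsilon/4$;*

*(c) $R>1/(2M)$.*

*Moreover, with none of these conditions assumed,*
$$\Pr[\mathsf{err}(k\text{-NN}(S),C,D)<\epsilon]\ \ge\ \sum_{s=0}^n w(s)\min\{\Upsilon_{\rm den}(s),\Upsilon_{\rm spa}(n-s)\}.\tag{5}$$

When both factors are non-negative, $\Upsilon_{\rm spa}$ is 0 or 1 and $\Upsilon_{\rm den}\le1$, so their minimum equals their product. Thus (5) keeps every term of (3) in which multiplying the two lower bounds is legitimate.

The proof uses only that the examples are independent and identically distributed, with a probability of mislabelling that has mean $\lambda$ and is everywhere at most $\theta$. It therefore also covers the extension in OHKS to genuine ratings that are flipped with probability $\eta$: add $(1-\beta)\eta$ to both $\lambda$ and $\theta$. If $k$ is even and drawn votes are to count as errors, the same proof applies with $h=k/2+1$ and $j=k/2-1$.

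### 3.2 Evaluation of the corrections

Take $d=2$, $D$ uniform, $C=[0,\frac12]\times[0,1]$, $B=1$, $L=4$, $\epsilon=1/4$ and $k=1$. Then $M=91^2$ and $\Upsilon_{\rm den}(s)=1-M(1-\rho)^s$.

*The printed inequality (3) is false.* Let $n=2$ and $\beta=\mu=1/2$, so that $\lambda=1/4$. No summand of (2) is negative here. We have $w(1)=3/8$, $\Upsilon_{\rm den}(1)<2-M$ and $\Upsilon_{\rm spa}(1)=1-2M$. The term $s=1$ therefore exceeds $\frac38(M-2)(2M-1)$. The term $s=0$ is positive, since both its factors are negative, and the term $s=2$ is at least $-M$. So (3) claims a probability greater than $5\times10^7$.

*Inequality (4) needs a proviso.* Let $\beta=\mu=1$. Every label is 1, so the error is always $1/2$ and the left side of (4) is zero. However,
$$R=2^{-n}\bigl(1-M(1-\rho)^n\bigr)_+$$
is positive for large $n$.

The second example locates the gap in the original argument. That argument treats the good examples as a sample from $D$, whereas here they all lie in $C$.

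### 3.3 Related work

The closest work is OHKS, together with the earlier conference paper of Kushmerick [2002]. We know of no later proof of their bound. The grid, the removal of cells of small mass and the separate treatment of a strip around the boundary come from the noise-free analyses of Aha et al. [1991] and Albert and Aha [1991]. From OHKS we keep the conditioning on the number of good examples and the maximisation of a binomial term. We prove each of these steps where it is used. Our contributions are the elimination of sparseness, the treatment of the good examples' true distribution, and the corrected statement.

The principle that a few corrupted examples cannot overturn a clear nearest-neighbour vote is well known. Jia et al. [2020] use it to certify predictions against data poisoning. Chaudhuri and Dasgupta [2014] give finite-sample bounds for $k$-NN in terms of an effective boundary. Cannings et al. [2018], Reeve and Kabán [2019] and Bahri et al. [2020] analyse nearest-neighbour methods with noisy labels. These bounds have a different form from (4), and our proof does not use them.

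## 4. DISCUSSION

The absolute accuracy theorem reduces to the noise-free covering argument, applied to the good examples on the event that at most $\lfloor k/2\rfloor$ labels are wrong. Sparse sets, cell borders, the trinomial estimate and the independence of two geometric events are all unnecessary.

The short proof also exposes a limitation of the bound. We have $R\le\Pr[\mathrm{Bin}(n,\lambda)\le\lfloor k/2\rfloor]$, where $\mathrm{Bin}$ denotes a binomial random variable. For fixed $k$ and $\lambda>0$, this tends to zero as $n$ grows. The theorem is therefore informative about attacks that mislabel $O(k)$ profiles. Attacks that mislabel a fixed fraction of a large database call for local estimates of the kind cited in Section 3.3. We have not determined the largest constant that can replace $1/2$ in condition (a).

## A. PROOF OF THEOREM 3.1

The first lemma records all that we need about the two factors.

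**LEMMA A.1.** *We have $\Upsilon_{\rm spa}(b)=1$ for $b\le j$, and $\Upsilon_{\rm spa}(b)\le1-M\le0$ for $b>j$. Consequently*
$$R=\sum_{s=n-j}^n w(s)\,\Upsilon_{\rm den}(s)_+ .\tag{6}$$
*Also, for every $p\in[\rho,1]$,*
$$\Upsilon_{\rm den}(s)\le1-M\Pr[\mathrm{Bin}(s,p)<h].\tag{7}$$

PROOF. The sum in (2) is empty for $b\le j$. For $b>j$, its summand $(b,0)$ equals 1 and the others are non-negative.

Inequality (7) is an equality for $s=0$. For $s>0$, the function $p^i(1-p)^{s-i}$ increases up to $p=i/s$ and decreases afterwards, so its maximum on $[\rho,1]$ is at $p_{i,s}$. Hence the $i$th summand of (1) is at least $\Pr[\mathrm{Bin}(s,p)=i]$. □

If $\lambda=1$, then $R=0$ by (6) and the right side of (5) is at most 0, so there is nothing to prove. Assume $\lambda<1$, and let $G$ be the distribution of an example's position given that the example is good.

Partition $X^d$ into $M$ equal cubical cells, each of which has diameter at most $\alpha$. Let $U$ be the union of the cells of $G$-mass less than $\rho$. Then
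$$G(U)<M\rho=\epsilon/4.$$

**LEMMA A.2.** *With probability at least $R$, $k$-NN classifies every point outside $U\cup W_\alpha$ correctly.*

PROOF. Condition on which of the $n$ examples are good, and suppose that $s\ge n-j$ of them are. Their positions are independent with distribution $G$. By (7), any given cell outside $U$ receives fewer than $h$ of them with probability at most $(1-\Upsilon_{\rm den}(s))/M$. By the union bound, with probability at least $\Upsilon_{\rm den}(s)_+$ every cell outside $U$ contains at least $h$ good examples.

Suppose that this happens, and let $x\notin U\cup W_\alpha$. The closed ball of radius $\alpha$ about $x$ contains the cell of $x$, and every good example in the ball has label $C(x)$. There are two cases.

- All $k$ nearest neighbours of $x$ lie in the ball. The sample has at most $j$ bad examples, so at least $k-j=h$ of these neighbours are good.
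- One of the $k$ nearest neighbours lies outside the ball. Then every example in the ball is among the $k$ nearest, including the $h$ or more good examples in the cell of $x$.

In both cases $x$ receives at least $h$ correct votes. Averaging over the conditioning gives the sum (6). □

We now deduce the theorem.

*Conditions (a) and (b).* Since $D(W_\alpha)\le2\alpha LB=\epsilon/2$, Lemma A.2 gives (4) as soon as $D(U)<\epsilon/2$. For a single example with position $x$,
$$D(U)=\Pr[x\in U,\ \text{good}]+\Pr[x\in U,\ \text{bad}].$$
The first term is $(1-\lambda)G(U)<\epsilon/4$. Under (a), an example at any position is at least as likely to be good as bad, so the second term is at most the first. Under (b), the second term is at most $\lambda\le\epsilon/4$. Either way $D(U)<\epsilon/2$, and (4) follows. It also follows if $M=1$, since $U$ is then empty.

In all these cases (5) holds too, because by Lemma A.1 its right side is at most $R$.

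*The remaining case.* Suppose that $M\ge2$ and $\lambda>\epsilon/4$, so that $\lambda/2>\rho$. We show that (c) cannot hold and that (5) is trivial. Let $a$ be the probability that at most $j$ examples are bad, and let $q=\Pr[\mathrm{Bin}(n,\rho)<h]$.

Colour each bad example red or blue by a fair coin. If at most $j<2h$ examples are bad, some colour occurs fewer than $h$ times. Each colour count has distribution $\mathrm{Bin}(n,\lambda/2)$, so $a\le2q$. Also, (7) gives $\Upsilon_{\rm den}(s)\le1-Mq$ for all $s\le n$. By (6),
$$R\ \le\ a\,(1-Mq)_+\ \le\ 2q\,(1-Mq)_+\ \le\ \frac1{2M}.\tag{8}$$
So (c) fails. Finally, $R\le(1-2q)_+\le1-a$. By Lemma A.1, the right side of (5) is therefore at most $R-(M-1)(1-a)\le0$. This completes the proof of Theorem 3.1. □

*Remark.* The threshold in (c) can be lowered to $1/(2M^{M-1})$ at the cost of one citation. Any subfamily of the counts $N_i$ of a multinomial vector satisfies
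$$\Pr[N_i\le c_i\text{ for all }i]\le\prod_i\Pr[N_i\le c_i]$$
[Mallows 1968; Joag-Dev and Proschan 1983]. In the remaining case, use $M$ equally likely colours, noting that $\lambda/M>\rho$. If at most $j$ examples are bad, at least $M-1$ colours occur fewer than $h$ times, so $a\le Mq^{M-1}$. Maximising over $q$ gives
$$R\le Mq^{M-1}(1-Mq)_+\le M^{1-M}(1-1/M)^{M-1}\le\frac1{2M^{M-1}}.$$
Since $M\ge2$ implies $M\ge2^d$, inequality (4) can fail for $d\ge4$ only when the probability it promises is at most $2^{-61}$.

## B. THE CONVENTIONS ON BOUNDARIES AND VOTES

This appendix is not needed for the proof. It shows that (4) can fail, even under (a), if $L$ bounds only surface area or if drawn votes are settled by a coin. Both examples use the known tendency of central points in high dimensions to be nearest neighbours of many other points [Radovanović et al. 2010].

Let $d\to\infty$, and let $Q$ be the cube of side $1/10$ at the centre of $X^d$. Under $D$, a point is *inner* (uniform on $Q$) with probability $d^{-2}$, and *outer* (uniform on $X^d$) otherwise. Take $B=1+10^dd^{-2}$, $L=21d\,10^{-d}$ and $\epsilon=1/4$. Then $\alpha\sim d/336$, so eventually $M=1$ and $\rho=1/16$.

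The squared distance from an outer query to an outer example has mean $d/6$. Its squared distance to an inner example has mean $1.01d/12$. Each is a sum of $d$ independent terms in $[0,1]$, so it deviates from its mean by $td$ or more with probability at most $2e^{-2t^2d}$ [Hoeffding 1963]. Compare both with $d/8$. For $n\le d^3$, a union bound and Markov's inequality show that, with probability $1-e^{-\Omega(d)}$, the sample has the following property: for all but a fraction $1/d$ of outer queries, every inner example is closer than every outer example.

*Surface area.* Let $C=Q$, whose surface area is $20d\,10^{-d}<L$. Take $k=1$, $\beta=0$ and $n=d^3$. Then $R=1-(15/16)^n\to1$. But the sample contains an inner example with probability tending to 1, so the error tends to 1 in probability.

*Drawn votes.* Let $C=\emptyset$, $k=2$, $n=d^2$, $\mu=1$ and $\beta=n^{-3}$. By (6), $R=1-O(n^{-4})$. With probability $(1-1/n)^{n-1}\beta\ge n^{-3}/e$, the sample has exactly one inner example and that example is bad. If the sample also has the property above, nearly every query receives at most one correct vote. Settling draws by a fair coin then gives error at least $1/2-o(1)$. The failure probability is thus at least $n^{-3}/e-e^{-\Omega(d)}$, which exceeds $1-R$ for large $d$.

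[^1]: This omission has no effect on $R$ when $j+1\le4M/\epsilon$. In that range a negative summand requires $t>(1-\rho)b\ge j$. For such $t$, every $r$ from 0 to $b-t$ occurs and has $p_{r,b}=\rho$. By the binomial theorem these summands total $\binom bt(t/b)^t(1-t/b)^{b-t}\ge0$, so Lemma A.1 also holds with them retained.
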